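\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\MI}[2]{\mathsf{I}[#1;#2]}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ts}{T^\star_{\epsilon,\delta}}
\newcommand{\Pack}{\mathcal{M}_{2\epsilon}(\mathcal{S})}
\newcommand{\Cd}{C_{\rm down}}

\begin{document}
\title{Short Proofs of Lower Bounds on the Complexity of Solving
Non-cooperative Games over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the lower bounds of Nekouei, Nair, Alpcan and
Evans on the number of iterations needed to approach a Nash equilibrium (NE)
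over noisy channels. Their main theorem bounds this number in terms of the
Kolmogorov capacity of the action space and the Shannon capacity of the
downlink. First, we derive that theorem, with the same constants and for
arbitrary noise, from one likelihood ratio and one application of Jensen's
inequality. We also determine the action spaces for which its uniqueness
assumption can be dropped. We then treat their bounds for players who observe
noisy partial derivatives. The bound for arbitrary noise follows from the same
calculation. The Gaussian and non-Gaussian bounds follow together from the
triangle inequality in $L^2$, which also improves the latter by a factor equal
to the number of players and removes its error term.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Players who learn about their utilities through noisy channels need time to
find a Nash equilibrium (NE). Nekouei, Nair, Alpcan and Evans \cite{NNAE17}
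quantified this for every algorithm. If the action space contains $K$ points
more than $2\epsilon$ apart and the downlink has capacity $C$, then accuracy
$\epsilon$ with confidence $1-\delta$ requires at least
$((1-\delta)\log K-1)/C$ iterations. Their proof follows the information
through the actions, the utility signals and the constraint signals, step by
step. We show that it is enough to compare the system with a copy in which the
downlink has been disconnected.

\subsection{Related Work}
The closest work is \cite{NNAE17}, which has a conference precursor
\cite{NANE16} and a journal version \cite{NNAE20}. We use the statement numbers
of \cite{NNAE17}. The model, the use of separated equilibria, the quadratic
games and the four-point configuration below are all taken from that paper. Its
method is akin to that of \cite{RR11} for convex optimization. A hypothesis
test is built from the algorithm, Fano's inequality is applied, and a mutual
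information is bounded using data processing, chain rules, Markov properties
and differential entropies.

The inequality behind the main theorem, Lemma~\ref{lem:main} below, is a form
of the classical weak converse for channels with feedback \cite{Sh56}. The
textbook proof \cite[Sec.~7.12]{CT06} combines Fano's inequality, data
processing, the chain rule and subadditivity of entropy. The short derivation of
Fano's inequality in \cite{GMS} uses joint convexity, data processing and an
estimate of the binary divergence. To handle feedback, it must still be
combined with a chain rule.

The ideas we use are known. Comparison with a channel whose output ignores its
input appears in the meta-converse of \cite{PPV10}, and in a related form as the
``ghost data'' of \cite{CFH24}. Our Jensen step is the easy half of the
Donsker--Varadhan formula \cite{DV75}, whose connection with Fano-type
inequalities is discussed in \cite{EVG23}. The bound on Hellinger distance by
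Fisher information is classical \cite{IH81}, and Hellinger bounds for several
hypotheses appear in \cite{Gu11,GMS}. Averaging over translates of a lattice
goes back to \cite{Bl14}. These references are given for credit, and none of
their results is assumed.

\subsection{Contributions}
Our main contribution is a derivation of \cite[Theorem~1]{NNAE17} in which the
reduction to testing, Fano's inequality and the analysis of feedback are
replaced by the single line \eqref{eq:jensen}. From information theory it uses
only the definitions of mutual information and capacity. The noise need not
have a density.

We next derive the other three theorems and the two corollaries of
\cite{NNAE17}. No covariance calculation, Taylor expansion or lattice-point
theorem is needed, and several of the bounds improve.

The proofs in \cite{NNAE17} assume that their test games have unique
equilibria. We put this hypothesis in the statements, and we show that the main
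theorem is false if it is simply omitted. Proposition~\ref{prop:locked}
replaces it by a sharp condition on the action space.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:results} states
the results. The proofs are collected in Section~\ref{sec:proofs}, and
Section~\ref{sec:conc} contains closing remarks.

\section{System Model}\label{sec:model}

\subsection{Game-theoretic Set-up}
There are $N$ players, whose joint action $x=(x^1,\dots,x^N)$ is constrained to
a compact convex set $\cS\subset\R^N$. A game is a vector $U=(u_1,\dots,u_N)$
of real functions on $\R^N$. A point $x\in\cS$ is an NE if no player $i$ can
increase $u_i$ by changing $x^i$ alone while staying in $\cS$. The class $\cG$
contains all games that have an NE. For $\gamma>0$, the subclass $\cG_\gamma$
contains those whose pseudo-gradient $(\partial u_i/\partial x^i)_{i=1}^N$ has
a Jacobian of norm at least $\gamma$ at every point of $\cS$.

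\subsection{Communication Model}
Let $X_k=(x^i_k)_i$ be the joint action at time $k$. Player $i$ is served by a
utility system node (USN) with index $\pi(i)$. USN $l$ receives
$x^j_k+W^j_{k,l}$ from each player $j$ who influences a utility that it handles.
USN $\pi(i)$ then computes a number $y^i_k$ from the function $u_i$ and
everything it has received so far. The rule for doing so is arbitrary and is
called the computation model $\cO$. In the partial-derivative model $\cO^1$,
$y^i_k$ is $\partial u_i/\partial x^i$ evaluated at the noisy actions just
received. With $Y_k=(y^i_k)_i$, player $i$ observes the $i$th entry of
\[
\hat Y_k=Y_k+V_k .
\]
The terms $W$ and $V$ are the uplink and downlink noise, respectively.

There are also constraint system nodes (CSNs). They evaluate the functions that
define $\cS$ at noisy versions of the current actions, and return the values
over noisy channels. We write $R_{\rm c}$ for all the noise on the channels to
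and from the CSNs. We write $R$ for $R_{\rm c}$ together with all the terms
$W^j_{k,l}$.

\subsection{Nash Seeking Algorithms}
An algorithm fixes $X_1$. It then lets each player choose each new action as a
function of that player's past actions and received signals. The CSN signals at
time $k$ are determined by $X_k$ and $R_{\rm c}$, so induction on $k$ gives the
following two facts.
\begin{itemize}
\item[(F1)] $X_{k+1}$ is a function of $(R_{\rm c},\hat Y_{1:k})$, and this
function is the same for all games.
\item[(F2)] In each game, $Y_k$ is a function of $(R,\hat Y_{1:k-1})$.
\end{itemize}

\subsection{The Complexity Criterion}
An algorithm \emph{solves} a game in $T$ steps if
\[
\inf_{\theta\text{ an NE}}\Prob(\|X_{T+1}-\theta\|\ge\epsilon)\le\delta .
\]
The complexity $\Ts(\cG,\cO)$ is the least $T\ge1$ for which one algorithm
solves every game in $\cG$ under $\cO$. It is infinite if there is no such $T$.
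We define $\Ts(\cG_\gamma,\cO^1)$ in the same way.

\subsection{Modeling Assumptions and Notations}\label{sub:not}
All noise terms are mutually independent, and the noise law of each channel is
constant in time. These laws are otherwise arbitrary unless stated, so
noiseless uplinks are allowed. The update rules and, in each game, the
computations of the nodes are Borel maps.

Vectors carry the Euclidean norm and matrices the induced norm, and $\log$ is
to base $2$. Mutual information is defined by
\[
\MI{Y}{\hat Y}=\E\log f(Y,\hat Y),
\]
where $f$ is the density of the law of $(Y,\hat Y)$ with respect to the product
of its marginals. It is infinite if $f$ does not exist. Thus $f(Y,\cdot)$ is the
conditional density of $\hat Y$ given $Y$, taken with respect to the law of
$\hat Y$.

\section{Results and Discussions}\label{sec:results}
We begin with the main theorem and then turn to the class $\cG_\gamma$.

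\subsection{General Computation Model and General Channels}
In this subsection the USNs operate within a power budget
$\E\|Y_k\|^2\le\alpha$, where $\alpha>0$, as in \cite{NNAE17}. The downlink
capacity is
\[
\Cd=\sup\{\MI{Y}{Y+V_1}:\ Y\text{ independent of }V_1,\ \E\|Y\|^2\le\alpha\}.
\]

\begin{definition}
A set is $2\epsilon$-distinguishable if its points are pairwise more than
$2\epsilon$ apart. The largest size of such a subset of $\cS$ is denoted by
$\Pack$, and $\log\Pack$ is the Kolmogorov $2\epsilon$-capacity of $\cS$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\{\theta_1,\dots,\theta_K\}\subset\cS$ be $2\epsilon$-distinguishable,
with $K=\Pack$. Suppose that each $\theta_m$ is the only NE of some game
$U_m$. Then, for every computation model and all noise laws,
\begin{equation}\label{eq:main}
\Ts(\cG,\cO)\ge\frac{(1-\delta)\log\Pack-1}{\Cd}.
\end{equation}
\end{theorem}
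\begin{IEEEproof}
Given in Subsection~\ref{pf:main}.
\end{IEEEproof}

This is \cite[Theorem~1]{NNAE17}, whose proof makes the stronger assumption
that certain quadratic games can serve as the $U_m$. The next result is
therefore not needed to recover that theorem. It shows when suitable games
exist. Call $x\in\cS$ \emph{locked} if no other point of $\cS$ differs from $x$
in just one coordinate.

\begin{proposition}\label{prop:locked}
If $\cS$ has no locked point, then every point of $\cS$ is the only NE of some
game, and so \eqref{eq:main} holds. If $\cS$ has a locked point, then
$\Ts(\cG,\cO)=1$ for all $\epsilon$ and $\delta$.
\end{proposition}
\begin{IEEEproof}
Given in Subsection~\ref{pf:locked}.
\end{IEEEproof}

For example, the origin is locked in the triangle with vertices $(0,0)$,
$(2,1)$ and $(1,2)$. For this action space, \eqref{eq:main} fails for small
$\epsilon$ whenever $\delta<1$ and $\Cd<\infty$.

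\begin{corollary}\label{cor:vol}
Under the hypothesis of Theorem~\ref{thm:main}, if $\cS$ has positive volume,
then
\[
\Ts(\cG,\cO)\ge
\frac{(1-\delta)\left(N\log\frac1{2\epsilon}+\log{\rm Vol}(\cS)\right)-1}{\Cd}.
\]
\end{corollary}
\begin{IEEEproof}
Given in Subsection~\ref{pf:vol}.
\end{IEEEproof}

This implies \cite[Corollary~1]{NNAE17}, where the volume is reduced by
$\epsilon$ times the surface area.

\subsection{Partial-derivative Computation Model and Downlink Noise With
Finite Fisher Information}
For a symmetric negative definite matrix $A=[a_{ij}]$ and a point
$\theta\in\cS$, let $U_{A,\theta}$ be the quadratic game
\[
u_i(x)=\frac{a_{ii}}2(x^i)^2+x^i\Big(\sum_{j\ne i}a_{ij}x^j-(A\theta)_i\Big).
\]
Its pseudo-gradient is $A(x-\theta)$, and each $u_i$ is concave in $x^i$. Hence
$\theta$ is an NE, and $U_{A,\theta}\in\cG_\gamma$ when $\|A\|\ge\gamma$.

\begin{definition}
For $\Theta\subset\cS$, the pair $(A,\Theta)$ is \emph{admissible} if $\theta$
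is the only NE of $U_{A,\theta}$ for each $\theta\in\Theta$.
\end{definition}

Admissibility is the uniqueness assumption in the proofs of
\cite[Theorems~2--4]{NNAE17}. It always holds when $\cS$ is a box. Indeed, an
NE $x$ then satisfies $(x^i-\theta^i)(A(x-\theta))_i\ge0$ for all $i$, and
summing over $i$ forces $x=\theta$.

\begin{theorem}\label{thm:fisher}
Let $\Theta\subset\cS$ consist of four equally spaced points on a circle of
radius $\sqrt2\epsilon$, and let $(A,\Theta)$ be admissible with
$\|A\|=\gamma$. Suppose that $V^i_k$ has a positive $C^1$ density $p_i$ with
Fisher information $\cI_i=\int(p_i')^2/p_i<\infty$. Then, for any uplink noise
and $\delta\le1/2$,
\begin{equation}\label{eq:fisher}
\Ts(\cG_\gamma,\cO^1)\ge
\frac{(2\sqrt{1-\delta}-1)^2}{2\gamma^2\epsilon^2\max_i\cI_i}
>\frac{1-2\delta}{4\gamma^2\epsilon^2\max_i\cI_i}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Subsection~\ref{pf:fisher}.
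\end{IEEEproof}

Gaussian noise of variance $\sigma_i^2$ has $\cI_i=1/\sigma_i^2$. The last term
of \eqref{eq:fisher} is then
$(1-2\delta)\min_i\sigma_i^2/(4\gamma^2\epsilon^2)$, which is the bound in
\cite[Theorem~2 and Corollary~2]{NNAE17}. The next corollary covers the
non-Gaussian noise considered in that paper.

\begin{corollary}\label{cor:nong}
Let $(A,\Theta)$ and $\delta$ be as in Theorem~\ref{thm:fisher}. Suppose that
each $p_i$ is positive and $C^3$, and that for some
$\beta_1,\beta_2,\beta_3,r>0$,
\[
|(\ln p_i)'''(x)|\le\beta_1+\beta_2|x|^{\beta_3}\ \text{ for all }x,
\qquad
\lim_{x\to\infty}x^{\beta_3+1+r}\,\Prob(|V^i_1|\ge x)=0 .
\]
Then $\cI_i=-\int p_i(\ln p_i)''<\infty$, and \eqref{eq:fisher} holds.
\end{corollary}
\begin{IEEEproof}
Given in Subsection~\ref{pf:nong}.
\end{IEEEproof}

This strengthens \cite[Theorem~3]{NNAE17}, which requires noiseless uplinks and
gives the bound $(1-2\delta)/(4N\gamma^2\epsilon^2\max_i\cI_i+O(\epsilon^3))$.

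\subsection{Partial-derivative Computation Model and Arbitrary Channels}
Given $A$, let $D_k$ be the vector with entries
$D^i_k=\sum_{j:a_{ij}\ne0}a_{ij}W^j_{k,\pi(i)}$. Under $\cO^1$, the players of
$U_{A,\theta}$ receive
\begin{equation}\label{eq:obs}
\hat Y_k=AX_k-A\theta+D_k+V_k .
\end{equation}

\begin{theorem}\label{thm:mi}
Let $\Theta=\{\theta_1,\dots,\theta_K\}\subset\cS$ be
$2\epsilon$-distinguishable with $K\ge2$, and let $(A,\Theta)$ be admissible
with $\|A\|\ge\gamma$. If $M$ is uniform on $\{1,\dots,K\}$ and independent of
the noise, then
\[
\Ts(\cG_\gamma,\cO^1)\ge
\frac{(1-\delta)\log K-1}{\MI{\theta_M}{-A\theta_M+D_1+V_1}} .
\]
\end{theorem}
\begin{IEEEproof}
Given in Subsection~\ref{pf:mi}.
\end{IEEEproof}

Taking the supremum over $(A,\Theta)$ gives \cite[Theorem~4]{NNAE17}.

\section{Derivations of Results}\label{sec:proofs}
To prove each theorem, we fix an algorithm that solves the relevant class in
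$T$ steps. Let $B_m$ be the open ball of radius $\epsilon$ about $\theta_m$.
These balls are disjoint. In a game of the class whose only NE is $\theta_m$,
we have $\Prob(X_{T+1}\in B_m)\ge1-\delta$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
We state the calculation as a lemma because Theorem~\ref{thm:mi} uses it too.

\begin{lemma}\label{lem:main}
Let $M,R,V_1,\dots,V_T$ be independent, with $M$ uniform on $\{1,\dots,K\}$.
Let $\hat Y_k=Y_k+V_k$, where $Y_k$ is a function of $(M,R,\hat Y_{1:k-1})$,
and let $X$ be a function of $(R,\hat Y_{1:T})$. Then, for disjoint Borel sets
$B_1,\dots,B_K$,
\[
\Prob(X\in B_M)\log K-1\le\sum_{k=1}^T\MI{Y_k}{\hat Y_k}.
\]
\end{lemma}
\begin{IEEEproof}
We may assume that the sum is finite. Let $Q_k$ be the law of $\hat Y_k$, and
write $\MI{Y_k}{\hat Y_k}=\E\log f_k(Y_k,\hat Y_k)$ as in
Subsection~\ref{sub:not}. Put $G=K$ if $X\in B_M$, and $G=1$ otherwise.

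Let $\tilde\E$ denote expectation in the \emph{disconnected system}, in which
each $\hat Y_k$ is instead drawn from $Q_k$ independently of
$(M,R,\hat Y_{1:k-1})$. There $X$ is independent of $M$, so it lies in $B_M$
with probability at most $1/K$. Hence $\tilde\E G\le2$.

In the real system, $V_k$ is independent of $(M,R,\hat Y_{1:k-1})$. Given these
variables, $\hat Y_k$ therefore has density $f_k(Y_k,\cdot)$ with respect to
$Q_k$. So $F=\prod_kf_k(Y_k,\hat Y_k)$ is the density of the real law of
$(M,R,\hat Y_{1:T})$ with respect to the disconnected law, and
$\E[G/F]=\tilde\E[G\,\mathbf 1_{\{F>0\}}]\le2$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Prob(X\in B_M)\log K-\sum_{k=1}^T\MI{Y_k}{\hat Y_k}
=\E\log\frac GF\le\log\E\frac GF\le1,
\end{equation}
as required.
\end{IEEEproof}

Run the algorithm on $U_M$, with $M$ uniform and independent of the noise. By
(F1) and (F2), the lemma applies to $X=X_{T+1}$. Each $Y_k$ is independent of
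$V_k$ and meets the power budget, so $\MI{Y_k}{\hat Y_k}\le\Cd$. Therefore
$(1-\delta)\log K-1\le T\Cd$, which proves Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:locked}}\label{pf:locked}
A locked point is an NE of every game. The algorithm that always plays it
solves $\cG$ in one step.

Now suppose that no point is locked, and fix $\theta\in\cS$. Put
$\varphi(t)=1-1/q$ if $t$ is rational with reduced denominator $q$, and
$\varphi(t)=0$ otherwise. Then $\varphi<1$, while $\varphi$ has supremum $1$ on
every nondegenerate interval. Since $\cG$ imposes no continuity, we may take
\[
u_i(\theta)=1,\qquad u_i(x)=\varphi(x^i)\quad\text{for }x\ne\theta .
\]
The point $\theta$ maximizes every utility, so it is an NE. At any other
$x\in\cS$ some player $i$ can move, and by convexity can move throughout a
nondegenerate interval. This interval contains a $t$ with
$\varphi(t)>\varphi(x^i)$. Moving to $t$ increases $u_i$, so $x$ is not an NE.

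\subsection{Proof of Corollary~\ref{cor:vol}}\label{pf:vol}
Let $s>2\epsilon$, and let $z$ be uniform on $[0,s)^N$. The set
$\cS\cap(z+s\mathbb Z^N)$ is $2\epsilon$-distinguishable, and its expected size
is ${\rm Vol}(\cS)/s^N$. Letting $s\downarrow2\epsilon$ gives
$\Pack\ge{\rm Vol}(\cS)/(2\epsilon)^N$, which we substitute in \eqref{eq:main}.

\subsection{Proof of Theorem~\ref{thm:fisher}}\label{pf:fisher}
Write $\Theta=\{\theta_1,\dots,\theta_4\}$, and let $c$ be the center of the
circle. The four points are at least $2\epsilon$ apart, so the open balls $B_m$
are disjoint. Choose $m$ such that $X_{T+1}\in B_m$ has probability at most
$1/4$ in the game $U_{A,c}$. For $0\le t\le1$, put
$\theta(t)=c+t(\theta_m-c)$, and let $P(t)$ be the probability of this event in
$U_{A,\theta(t)}$. Then $P(0)\le1/4$ and $P(1)\ge1-\delta$.

By (F1), \eqref{eq:obs} and induction, $X_{T+1}$ is a function of $R$ and
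$(V_k-A\theta(t))_{k\le T}$, and this function does not depend on $t$.
Averaging over $R$ gives one function $h:\R^{NT}\to[0,1]$ such that
\[
P(t)=\int h\,\psi_t^2,\qquad
\psi_t(v)=\prod_{k,i}\sqrt{p_i\big(v^i_k+(A\theta(t))_i\big)} .
\]

The Cauchy--Schwarz inequality gives $\int|p_i'|\le\sqrt{\cI_i}$. So $p_i$ has
limits at $\pm\infty$, necessarily zero, and $\int p_i'=0$. The variables
$(p_i'/p_i)(V^i_k)$ are thus independent, with mean $0$ and variance $\cI_i$.
The vector $b=A(\theta_m-c)$ satisfies $\|b\|^2\le2\gamma^2\epsilon^2$, so
\[
\|\partial_t\psi_t\|_{L^2}^2
=\frac14\,\E\Big[\Big(\sum_{k,i}b_i\,\frac{p_i'}{p_i}(V^i_k)\Big)^2\Big]
=\frac T4\sum_ib_i^2\cI_i
\le\frac T2\gamma^2\epsilon^2\max_i\cI_i .
\]
The triangle inequality now yields
\begin{align*}
\sqrt{1-\delta}-\tfrac12
&\le\|\sqrt h\,\psi_1\|_{L^2}-\|\sqrt h\,\psi_0\|_{L^2}
\le\|\psi_1-\psi_0\|_{L^2}\\
&\le\int_0^1\|\partial_t\psi_t\|_{L^2}\,dt
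\le\gamma\epsilon\sqrt{\tfrac T2\max_i\cI_i}.
\end{align*}
Squaring proves the first inequality in \eqref{eq:fisher}. For the second, put
$s=\sqrt{1-\delta}$ and note that
\[
2(2s-1)^2-(1-2\delta)=6\big(s-\tfrac23\big)^2+\tfrac13>0 .
\]

\subsection{Proof of Corollary~\ref{cor:nong}}\label{pf:nong}
Write $p=p_i$. The derivative bound gives
$|(\ln p)''(x)|=O(1+|x|^{\beta_3+1})$, so $p(\ln p)''$ is integrable by the
tail condition. The function $|p'|$ cannot stay bounded away from zero on a
half-line, since $p$ would then be negative somewhere or fail to be integrable.
Choose $a_n\to-\infty$ and $b_n\to\infty$ along which $p'\to0$. Integrating
\[
(p')^2/p=p''-p(\ln p)''
\]
over $[a_n,b_n]$ and letting $n\to\infty$ gives
$\cI_i=-\int p(\ln p)''<\infty$. Hence Theorem~\ref{thm:fisher} applies.

\subsection{Proof of Theorem~\ref{thm:mi}}\label{pf:mi}
Run the algorithm on $U_{A,\theta_M}$. By (F1), \eqref{eq:obs} and induction,
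$X_{T+1}$ is a function of $R_{\rm c}$ and the vectors
\[
\hat Y_k-AX_k=-A\theta_M+(D_k+V_k),\qquad 1\le k\le T.
\]
The vectors $D_k+V_k$ are i.i.d.\ and independent of $(M,R_{\rm c})$. Apply
Lemma~\ref{lem:main} with $R_{\rm c}$, $-A\theta_M$ and $D_k+V_k$ in place of
$R$, $Y_k$ and $V_k$. Since $A$ is invertible, the result is
\[
(1-\delta)\log K-1\le T\,\MI{\theta_M}{-A\theta_M+D_1+V_1},
\]
which proves the theorem.

\section{Conclusion}\label{sec:conc}
With the downlink disconnected, an algorithm locates a random one of $K$
separated equilibria with probability at most $1/K$. One application of
Jensen's inequality turns this observation into the capacity bound of
\cite{NNAE17}, and into its mutual information bound for $\cG_\gamma$. The
capacity bound holds for every action space without a locked point, and the
problem is trivial for all other action spaces. The Gaussian and non-Gaussian
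bounds are both instances of one non-asymptotic inequality in terms of Fisher
information.

\end{document}
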